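# When Do the One-Sided Problems Control the Convergence Rate for $AXB=C$, $DXE\ge F$?

Claude

*Autonomous unpublished manuscript*

We study the worst-case convergence factor $\rho$ of the iteration of Huang and Ma for $AXB=C$, $DXE\ge F$. We ask whether it is controlled by the factors $\rho_1$ and $\rho_2$ of the one-sided problems defined by $(A,D)$ and $(B,E)$. For $E=I$, we determine all pairs $(A,D)$ for which such control holds for every $B$. For every other pair, the same family of $6\times4$ matrices $B$ gives $\rho_2\to5/6$ and $\rho\to1$. For $D=E=I$, the condition is that the nonnegative vectors in the row space of $A$ form a simplicial cone, and then $1-\rho\ge(1-\rho_1)^2(1-\rho_2)$ in all dimensions. In this case the condition holds whenever $\rho_1<3/4$, and it can fail at $\rho_1=3/4$. We also give the classification for arbitrary $(B,E)$, where the right problem is measured both with and without its equation.

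## 1. Introduction

This paper concerns the system

$$AXB=C,\qquad DXE\ge F, \tag{1}$$

with data $A\in R^{p\times m}$, $B\in R^{n\times q}$, $C\in R^{p\times q}$, $D\in R^{s\times m}$, $E\in R^{n\times t}$, and $F\in R^{s\times t}$. Inequalities are entrywise, and the equation $AXB=C$ is always assumed solvable.

Huang and Ma (see [1]) proposed an iteration for (1), extending a method of Peng et al. for $AX=B$ (see [2]). It generates deviations $Y_k=[F-DX_kE]_+$ that converge to the smallest nonnegative deviation $Y^*$. We measure its speed by

$$\rho=\sup_{C,F,X_0}\ \limsup_{k\to\infty}\|Y_k-Y^*\|^{1/k}.$$

The same method applies to the *left problem* and the *right problem*,

$$Ax=b,\quad Dx\ge b'\qquad\text{and}\qquad B^Tx=b,\quad E^Tx\ge b'.$$

Let $\rho_1$ and $\rho_2$ be their worst-case factors. For the equation alone, conditioning is decided one side at a time, because the condition number of $B^T\otimes A$ is the product of those of $A$ and $B$. Does a comparable principle hold for (1)? That is, if both one-sided iterations are fast, must the two-sided iteration be fast?

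The method is a form of the fixed matrix iteration for linear inequalities (see [3, 4]) and of alternating projections. Linear convergence of such methods is known, with estimates in terms of Hoffman's constant (see [5–7]), and this constant has exact descriptions for general systems (see [8]). These results treat (1) as an unstructured system and do not compare it with its factors.

The closest structural results concern tensor products of cones. Namioka and Phelps showed that one test object, the square, detects whether a compact convex set is a simplex (see [9]). Aubrun et al. proved that the minimal and maximal tensor products of two finite-dimensional proper cones agree only if one factor is simplicial (see [10]). Bogart et al. studied the vertices of the polytope of affine maps between two polygons, both generic and regular (see [11]). We borrow from [9] the idea of a universal test object. To our knowledge, however, the question above has not been studied, for either convergence rates or Hoffman constants.

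We answer it as follows.

- For $E=I$, a condition on $(A,D)$ decides whether $\rho_2$ controls $\rho$ for all $B$, and one family of test matrices detects every failure (Theorem 6).
- For arbitrary $(B,E)$, with the right problem measured both with and without its equation, control holds exactly when (1) splits into separate one-sided problems (Theorem 7).
- For $D=E=I$, the first condition gives a dimension-free bound (Theorem 8). It is automatic below the sharp threshold $\rho_1=3/4$ (Theorem 10).

We use the following notation. The Euclidean or Frobenius norm is $\|\cdot\|$, the corresponding distance is $d(\cdot,\cdot)$, and the spectral norm is $\|\cdot\|_2$. The range and Moore-Penrose inverse of $A$ are $\mathcal R(A)$ and $A^+$, and $[A]_+$ is its entrywise positive part. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. For a subspace $L$, the cone of its nonnegative elements is $L_+$. A pointed polyhedral cone is *simplicial* if its extreme rays are linearly independent; this includes $\{0\}$. Finally, $U\otimes V=\operatorname{span}\{uv^T\mid u\in U,\ v\in V\}$.

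Section 2 converts $\rho$ into a condition number. Section 3 gives the two classifications, and Section 4 proves the bound and the threshold. Examples follow in Section 5 and conclusions in Section 6.

## 2. Transforming the Rate into a Condition Number

Put $U=\mathcal R(D)$, $U_0=D\ker A$, $V=\mathcal R(E^T)$, and $V_0=E^T\ker B^T$. The two subspaces used in [1, Lemma 9] are

$$\begin{aligned}\mathscr W&=\{DXE\mid AXB=0\}=U_0\otimes V+U\otimes V_0,\\ \mathscr L&=\mathscr W^\perp=\{Z\mid D^TZE^T\in\mathcal R(A^T)\otimes\mathcal R(B)\}.\end{aligned}\tag{2}$$

Let $P$ be the orthogonal projector onto $\mathscr W$. With $S_k=DX_kE-F$, Algorithm 8 of [1] reads

$$Y_k=[-S_k]_+,\qquad Z_k=[S_k]_+,\qquad S_{k+1}=S_k+PY_k. \tag{3}$$

Let $L$ be any subspace of vectors or matrices. We call $y\ge0$ *$L$-free* if $g\in L$ and $0\le g\le y$ imply $g=0$. This property depends only on the support of $y$ and passes to smaller supports. Let $h(L)$ be the least $h\ge1$ such that

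$$\|y\|^2\le h\,d(y,L)^2\quad\text{for all $L$-free }y. \tag{4}$$

The free unit vectors form a compact set disjoint from $L$, so $h(L)$ is finite. If $L^\perp\neq\{0\}$, then $\sqrt{h(L)}$ is the Hoffman constant of a matrix whose columns are an orthonormal basis of $L^\perp$ (see [8, formula (3)]). Thus our results are also statements about error bounds for (1).

**Lemma 1.** *(a) For every $y\ge0$ there is $g\in L_+$ such that $g\le y$ and $y-g$ is $L$-free. For this $g$, we have $\|y-g\|^2\le h(L)\,d(y,L)^2$.*

*(b) For any $y$ and any $c\ge1$, we have $\|y\|^2\le c\,d(y,L)^2$ if and only if $\|z\|^2\le c\|z-y\|^2$ for all $z\in L$.*

*Proof.* For (a), maximize the sum of the entries of $g$ over $\{g\in L\mid 0\le g\le y\}$ and apply (4) to $y-g$. Part (b) is trivial for $y=0$. Otherwise, both statements say that the angle between $y$ and each nonzero $z\in L$ has squared sine at least $1/c$. □

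Upper estimates of the next kind are standard (see [6, 7]). We give a proof because we need the exact constant, for inconsistent problems as well.

**Theorem 2.** *Let $h=h(\mathscr L)$. Then*

$$\|Y_{k+1}-Y^*\|\le(1-1/h)\|Y_k-Y^*\| \tag{5}$$

*for all $k$ if (1) is solvable, and for all large $k$ otherwise. Moreover, $\rho=1-1/h$, and this value is attained by a solvable problem.*

*Proof.* The polar cone of the polyhedral cone $\mathscr W-R_+^{s\times t}$ is $\mathscr L_+$. The polar decomposition of $-S_0$ (see [1, Section 3]) gives $Y^*\in\mathscr L_+$ and $Z^*\ge0$ with

$$Z^*-Y^*\in S_0+\mathscr W,\qquad\langle Z^*,Y^*\rangle=0.$$

Put $\Delta_k=Y_k-Y^*$, so that $\Delta_k+Z^*-Z_k\in\mathscr W$. Choose $G\le Y_k$ by Lemma 1(a). Since $\langle Z_k,G\rangle=0$,

$$\langle\Delta_k,G-Y^*\rangle=\langle Z_k-Z^*,G-Y^*\rangle=-\langle Z_k,Y^*\rangle-\langle Z^*,G\rangle\le0.$$

Hence $\|\Delta_k\|^2\le\langle\Delta_k,Y_k-G\rangle$, and so

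$$\|\Delta_k\|^2\le\|Y_k-G\|^2\le h\|PY_k\|^2=h\|P\Delta_k\|^2. \tag{6}$$

Let $Q=I-P$. By (3), $Y_{k+1}=[QY_k-Z_k]_+$, which gives $\|Y_{k+1}\|^2\le\|Y_k\|^2-\|PY_k\|^2$. Thus $PY_k\to0$, and $Y_k\to Y^*$ by (6). Consequently $\langle Y^*,Z_k\rangle=0$ for all large $k$. If (1) is solvable, then $Y^*=0$ and this holds for all $k$. For such $k$,

$$\langle\Delta_{k+1},Z_{k+1}-Z_k\rangle=-\langle Y_{k+1},Z_k\rangle-\langle Y^*,Z_{k+1}\rangle\le0.$$

Since $\Delta_{k+1}=Q\Delta_k+Z_{k+1}-Z_k$, inequality (6) yields

$$\|\Delta_{k+1}\|^2\le\langle Q\Delta_{k+1},Q\Delta_k\rangle\le(1-1/h)\|\Delta_{k+1}\|\|\Delta_k\|.$$

This proves (5).

For attainment we may assume $h>1$. Let $Y$ minimize $\|PY\|^2$ among free unit matrices; the minimum is $1/h$. By stationarity, $W=hPY$ agrees with $Y$ on the support of $Y$. Let $S$ vanish on this support and have entries $|W_{ij}|$ elsewhere. The problem with $C=0$ and $F=W-S$ is solvable. Starting from $X_0=0$, induction gives $S_k=S-(1-1/h)^kW$ and $Y_k=(1-1/h)^kY$. □

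From now on we write

$$h=h(\mathscr L)=\frac1{1-\rho},\qquad h_1=h(U_0^\perp)=\frac1{1-\rho_1},\qquad h_2=h(V_0^\perp)=\frac1{1-\rho_2}.$$

Next we introduce the test objects. For $r\ge2$, let

$$K_r=\{x\in R^{2r}\mid x_1+x_2=x_3+x_4=\cdots=x_{2r-1}+x_{2r}\}.$$

The extreme rays of $(K_2)_+$ are generated by

$$v_1=(1,0,1,0)^T,\quad v_2=(0,1,0,1)^T,\quad v_3=(1,0,0,1)^T,\quad v_4=(0,1,1,0)^T.$$

Up to scaling, their only linear relation is $v_1+v_2=v_3+v_4$. For $0\le\varepsilon\le1$, let

$$B_\varepsilon=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\1&1&-1&0\\0&0&0&1\\1+\varepsilon&1&0&-1\end{pmatrix}.$$

Its rows generate a cone over an octahedron, and

$$\mathcal R(B_\varepsilon)=\{x\mid x_1+x_2=x_3+x_4,\ \ x_5+x_6=x_3+x_4+\varepsilon x_1\}. \tag{7}$$

**Lemma 3.** *We have $h(K_r)=2r$, and $h(\mathcal R(B_\varepsilon))\to6$ as $\varepsilon\to0$.*

*Proof.* A vector $y\ge0$ is $K_r$-free exactly when one of the sums $\sigma_j=y_{2j-1}+y_{2j}$ is zero. In that case the Cauchy-Schwarz inequality gives

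$$d(y,K_r)^2=\frac12\Big(\|\sigma\|^2-\frac{(\mathbf 1^T\sigma)^2}{r}\Big)\ge\frac{\|\sigma\|^2}{2r}\ge\frac{\|y\|^2}{2r}.$$

Equality holds when one pair is $(0,0)$ and all others are $(1,0)$.

By (7), the free vectors for $\mathcal R(B_\varepsilon)$ are again those vanishing on one of the three pairs. The projector onto $\mathcal R(B_\varepsilon)$ is continuous in $\varepsilon$, and $\mathcal R(B_0)=K_3$. The limit follows by compactness of the set of free unit vectors. □

## 3. The Classification of the Pairs $(A,D)$

We first take $E=I$. Put $L=U_0^\perp$ and $\Pi=I-BB^+$. Then $h_1=h(L)$, $h_2=h(\mathcal R(B))$, and

$$\mathscr L=\{Z\mid\text{the columns of $Z$ lie in $L$, and }D^TZ\Pi=0\}. \tag{8}$$

**Definition 4.** Let $f_1,\dots,f_l$ generate the extreme rays of $L_+$. The pair $(A,D)$ is *simplicial* if the nonzero vectors among the $D^Tf_i$ are linearly independent once positive multiples are identified.

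For $D=I$, this means that the cone $\mathcal R(A^T)_+$ is simplicial. The next lemma shows that failure of the condition can always be seen on four vectors. For $z\in L_+$, put

$$\Lambda(z)=\operatorname{span}\{D^Tg\mid g\in L,\ 0\le g\le z\}.$$

**Lemma 5.** *If $(A,D)$ is not simplicial, there are $z_1,\dots,z_4\in L_+$ such that*

$$D^T(z_1+z_2)=D^T(z_3+z_4),\qquad D^Tz_1\notin\Lambda(z_3)+\Lambda(z_4).$$

*Proof.* Suppose there are none. If $z,z_3,z_4\in L_+$ and $D^Tz=D^T(z_3+z_4)$, then taking $z_1=g$ and $z_2=z-g$ shows that $\Lambda(z)\subseteq\Lambda(z_3)+\Lambda(z_4)$. By induction,

$$D^Tz=\sum_jD^Tz^{(j)}\quad\Longrightarrow\quad\Lambda(z)\subseteq\sum_j\Lambda(z^{(j)}) \tag{9}$$

for every finite, possibly empty, family $z^{(j)}\in L_+$.

Choose a minimal dependent set among representatives of the nonzero $D^Tf_i$. After positive rescaling, its relation is

$$\sum_{i\in I}D^Tf_i=\sum_{j\in J}D^Tf_j,\qquad I\cap J=\emptyset.$$

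The representatives are nonzero and no two are positive multiples, so we may assume $|I|\ge2$. Extremality gives $\Lambda(f_j)=\operatorname{span}\{D^Tf_j\}$. Applying (9) to $z=\sum_If_i$ shows that $J\cup\{i\}$ indexes a dependent set for each $i\in I$. This contradicts minimality. □

We can now prove the main theorem.

**Theorem 6.** *Fix $(A,D)$ and let $E=I$. There is a constant $c>0$, depending only on $(A,D)$, such that the following hold.*

*(a) If $(A,D)$ is simplicial, then $h\le c\,h_1h_2$ for every matrix $B$ of every size.*

*(b) Otherwise, $B=B_\varepsilon$ gives $h\ge c\,\varepsilon^{-2}$ for $0<\varepsilon\le1$. Thus $\rho\to1$ while $\rho_2\to5/6$.*

*Proof.* (a) Scale the $f_i$ so that the nonzero $D^Tf_i$ take the linearly independent values $u_1,\dots,u_r$, and put $T=(u_1,\dots,u_r)$. Choose $c_1$ such that $\|g\|\le c_1\|\gamma\|$ whenever $g$ is a nonnegative combination of those $f_i$ with $D^Tf_i\ne0$ and $D^Tg=T\gamma$. For example, $c_1=\sqrt r\max_i\|f_i\|$ works. Put

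$$c=\max\{1,\ c_1^2\|T^+D^T\|_2^2\}, \tag{10}$$

with $c=1$ if $r=0$.

Let $Y$ be $\mathscr L$-free. Applying Lemma 1(a) to each column gives a matrix $G\le Y$ with columns in $L_+$ such that the columns of $Y-G$ are $L$-free. The matrix $G$ is itself $\mathscr L$-free.

Write each column of $G$ as a nonnegative combination of the $f_i$. A term with $D^Tf_i=0$ cannot occur in column $j$, since $f_ie_j^T\in\mathscr L_+$ by (8). If $r=0$, this gives $G=0$, and (11) below is trivial. Otherwise, grouping the terms gives

$$G=G_1+\cdots+G_r,\qquad D^TG_k=u_k\gamma_k^T,\qquad\gamma_k\ge0,$$

where each $G_k$ has its columns in $L_+$.

Each $\gamma_k$ is $\mathcal R(B)$-free. Indeed, let $v\in\mathcal R(B)$ and $0\le v\le\gamma_k$. Write $v=\Theta\gamma_k$ with $\Theta$ diagonal and $0\le\Theta\le I$. Then $G_k\Theta\in\mathscr L$ and $0\le G_k\Theta\le G$. Hence $G_k\Theta=0$ and $v=0$.

The matrix with rows $\gamma_k^T$ is $\Gamma=T^+D^TG$. For every $Z\in\mathscr L$, therefore,

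$$\|G\|^2\le c_1^2\|\Gamma\|^2\le c_1^2h_2\|\Gamma\Pi\|^2=c_1^2h_2\|T^+D^T(G-Z)\Pi\|^2\le c\,h_2\|G-Z\|^2.$$

By Lemma 1(b),

$$\|Z\|^2\le c\,h_2\|Z-G\|^2\quad\text{for all }Z\in\mathscr L. \tag{11}$$

The columns of $Z-G$ lie in $L$, and those of $Y-G$ are $L$-free. Applying Lemma 1(b) column by column gives $\|Z-G\|^2\le h_1\|Z-Y\|^2$. Thus $\|Z\|^2\le c\,h_1h_2\|Z-Y\|^2$ for all $Z\in\mathscr L$, and one more use of Lemma 1(b) proves (a).

(b) Take $z_1,\dots,z_4$ from Lemma 5 and put

$$Y=(z_1,z_2,z_3,z_4,z_3,z_4).$$

By (7) and (8), adding $\varepsilon z_1/2$ to each of the last two columns gives an element of $\mathscr L$. Hence

$$d(Y,\mathscr L)^2\le\varepsilon^2\|z_1\|^2/2. \tag{12}$$

If $G=(g_1,\dots,g_6)\in\mathscr L$ and $0\le G\le Y$, then

$$\varepsilon D^Tg_1=D^T(g_5+g_6-g_3-g_4)\in\Lambda(z_3)+\Lambda(z_4).$$

So $g_1$ lies in the subspace $\{g\mid D^Tg\in\Lambda(z_3)+\Lambda(z_4)\}$. Its distance $\delta$ from $z_1$ is positive and independent of $\varepsilon$. Thus $\|Y-G\|\ge\delta$ for every such $G$. Lemma 1(a) and (12) give $h\ge2\delta^2/(\varepsilon^2\|z_1\|^2)$. The limit of $\rho_2$ follows from Lemma 3. □

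Now let $E$ be arbitrary. By (2), both $V_0$ and $V$ enter the problem. We therefore measure the right problem with and without its equation, by

$$\bar h_2=\max\{h(V_0^\perp),\,h(V^\perp)\}.$$

Call a basis *disjoint* if it consists of nonnegative vectors with disjoint supports. Call $(A,D)$ *split* if $U$ has a disjoint basis $d_1,\dots,d_r$, a subset of which spans $U_0$.

**Theorem 7.** *Fix $(A,D)$. There is a constant $c>0$, depending only on $(A,D)$, such that the following hold.*

*(a) If $(A,D)$ is split, then $h\le c\,\bar h_2$ for all $(B,E)$.*

*(b) Otherwise, there are pairs $(B,E)$ depending on $\varepsilon\in(0,1]$, with $n=t\le6$, such that $h\ge c\,\varepsilon^{-2}$ and $\limsup_{\varepsilon\to0}\bar h_2\le6$.*

*Proof.* (a) Here $\mathscr W$ is the orthogonal sum of the spaces $\operatorname{span}\{d_k\}\otimes V_k$, where each $V_k$ is $V$ or $V_0$. Let $Y$ be $\mathscr L$-free. Its rows outside the supports of the $d_k$ vanish.

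The vector $y_k=Y^Td_k$ is $V_k^\perp$-free. Indeed, suppose $\Theta y_k\in V_k^\perp$ with $\Theta$ diagonal and $0\le\Theta\le I$. Keeping only the rows of $Y\Theta$ in the support of $d_k$ gives an element of $\mathscr L_+$ below $Y$. This element is zero, so $\Theta y_k=0$. Hence

$$d(Y,\mathscr L)^2=\sum_k\frac{d(y_k,V_k^\perp)^2}{\|d_k\|^2}\ge\frac1{\bar h_2}\sum_k\frac{\|y_k\|^2}{\|d_k\|^2}\ge\frac{\|Y\|^2}{c\,\bar h_2},$$

where $c\ge1$ bounds all ratios $\|d_k\|^2/(d_k)_i^2$ with $(d_k)_i>0$.

(b) Any subspaces $V_0\subseteq V$ can be realized: take $E$ and $I-B$ to be the orthogonal projectors onto $V$ and $V_0$.

Suppose first that one of $U$ and $U_0$, say $M$, has no disjoint basis. Let $P_M$ be its orthogonal projector. The pair $(I,P_M)$ is not simplicial. Otherwise each nonzero $P_Me_i$ would equal $\lambda_iu_{k(i)}$ with $\lambda_i>0$ and independent $u_k$, and the vectors $\sum_{k(i)=k}\lambda_ie_i$ would be a disjoint basis of $M$. Theorem 6(b) therefore gives

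$$h\big((M\otimes\ker B_\varepsilon^T)^\perp\big)\ge c\,\varepsilon^{-2}.$$

Take $V=\ker B_\varepsilon^T$, with $V_0=V$ when treating $M=U$ and $V_0=\{0\}$ when treating $M=U_0$. Then $\mathscr W=M\otimes\ker B_\varepsilon^T$ and $\bar h_2\to6$, as required.

Suppose next that both spaces have disjoint bases. Since the pair is not split, some basis vector $u$ of $U_0$ involves two basis vectors $d_1,d_2$ of $U$ with positive coefficients. For $j=1,2$, let $a_j$ be a positive multiple of a unit vector $e_i$ with $i$ in the support of $d_j$, scaled so that $u^Ta_j=1$. Then $a_1-a_2\perp U_0$. Take

$$V_0^\perp=K_2,\qquad V^\perp=\operatorname{span}\{v\},\qquad v=v_3+v_4+\varepsilon v_1.$$

A $V^\perp$-free vector has a zero entry, and every entry of $v$ is at least 1. So Lemma 1(b) gives $h(V^\perp)\le\|v\|^2$, and $\bar h_2\to4$. Also

$$\mathscr L=\{Z\mid Z^TU\subseteq K_2,\ \ Z^TU_0\subseteq\operatorname{span}\{v\}\}.$$

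Put $Y=a_1v_3^T+a_2v_4^T$. Then $Y+\varepsilon a_1v_1^T\in\mathscr L$, so $d(Y,\mathscr L)\le\sqrt2\,\varepsilon\|a_1\|$.

Let $G\in\mathscr L$ and $0\le G\le Y$. The conditions $G^Td_1,G^Td_2\in K_2$ force $G=\alpha a_1v_3^T+\beta a_2v_4^T$. Then $G^Tu=\alpha v_3+\beta v_4$ is a multiple of $v$, so $\alpha=\beta=0$. Thus $Y$ is free, and (4) gives the lower bound. □

## 4. Convergence Analysis for $D=E=I$

In this section the problem is $AXB=C$, $X\ge F$, as in [1, Example 13]. Here $L=\mathcal R(A^T)$, and the constant in Theorem 6(a) can be bounded by $h_1$.

**Theorem 8.** *Let $D=E=I$. If $\mathcal R(A^T)_+$ is simplicial, then for every $B$*

$$h\le h_1^2h_2,\qquad\text{that is,}\qquad1-\rho\ge(1-\rho_1)^2(1-\rho_2). \tag{13}$$

*Proof.* If $L_+=\{0\}$, then $c=1$ in (10). Otherwise $T=(f_1,\dots,f_r)$, and we may take $c_1=\|T\|_2$.

For each $k$ there is a coordinate $i_k$ at which $f_k$ is positive and all other $f_j$ vanish. If not, $\sum_{j\ne k}f_j-\tau f_k$ would lie in $L_+$ for small $\tau>0$, contradicting independence. Scale $f_k$ so that its $i_k$th entry is 1. Then $T$ contains $I_r$ as a submatrix, so $\|T^+\|_2\le1$.

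For $\theta\ge0$, let $y$ be $T\theta$ with entries $i_1,\dots,i_r$ replaced by zero. Every nonzero element of $L_+$ is positive at some $i_k$, so $y$ is $L$-free. Lemma 1(b) gives

$$\|T\theta\|^2\le h_1\|T\theta-y\|^2=h_1\|\theta\|^2.$$

Since $T\ge0$, this implies $\|T\|_2^2\le h_1$. Thus $c\le h_1$ in (10). □

For instance, (13) applies to every $A$ of rank at most two, and to every $A=(I,N)$ with $N\ge0$. We next show that a fast left iteration forces the hypothesis.

**Lemma 9.** *If $L\subseteq R^N$ is a subspace with $h(L)<4$, then $L_+$ is simplicial.*

*Proof.* Take a counterexample with $N$ minimal.

*Step 1: reduction to a polygon.* Let $g\in L_+$ have support $J$. Let $L'$ consist of the vectors of $L$ supported in $J$, viewed in $R^J$. Let $L''$ be the projection of $L$ onto the other coordinates. Then $L'_+$ is the smallest face of $L_+$ containing $g$, and it spans $L'$. Every vector of $L''$ has a lift in $L$ that is nonnegative on $J$, obtained by adding a large multiple of $g$. Hence $L''_+$ is the quotient of $L_+$ by that face.

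An $L'$-free vector, extended by zeros, is $L$-free. So $h(L')\le h(L)$ by Lemma 1(b).

Now let $y''$ be $L''$-free and $z''\in L''$. Lift $z''$ to $z$ as above. Let $y$ agree with $z$ on $J$ and with $y''$ elsewhere. Any element of $L_+$ below $y$ vanishes outside $J$, so Lemma 1(a) gives

$$\|y''\|^2\le h(L)\|y-z\|^2=h(L)\|y''-z''\|^2.$$

Thus $h(L'')\le h(L)$ too.

By minimality, $L$ contains a strictly positive vector, and all proper faces of $L_+$ and all its quotients by extreme rays are simplicial. A cross section of $L_+$ is therefore a polytope that is both simple and simplicial. In dimensions other than two, such a polytope is a simplex (see [12, Section 12]). Hence $\dim L=3$, and $L_+$ is a cone over a polygon with $\nu\ge4$ sides. Each side is the zero set of a coordinate.

Let $f$ generate an extreme ray. Replacing its smallest positive entry by zero gives a free vector. By Lemma 1(b), the support of $f$ has at most $h(L)$ elements, hence at most three. Each vertex misses $\nu-2$ sides, so $\nu\le5$.

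*Step 2: the case $\nu=4$.* The four side functionals can be scaled so that the two opposite pairs have equal sums. In a suitable basis they are $(1,\pm1,0)$ and $(1,0,\pm1)$, and every coordinate is a nonzero nonnegative combination of them. Therefore

$$L=\{(w_i\varphi(\xi_i,\eta_i))_{i=1}^N\mid\varphi\text{ affine}\},\qquad w_i>0,\quad|\xi_i|+|\eta_i|\le1.$$

We number the points so that $i=1,2$ correspond to $(\pm1,0)$ and $i=3,4$ to $(0,\pm1)$. An affine function that is nonnegative on this square and vanishes at two opposite corners is zero.

For each of the two vectors $z$ given by $\varphi=1\pm2\xi$, let $y$ be $[z]_+$ with entries 3 and 4 replaced by zero. For $\varphi=1\pm2\eta$, do the same with entries 1 and 2. All four vectors $y$ are free. Summing over the four pairs $(z,y)$ gives

$$\begin{aligned}&\textstyle\sum z_i^2=12w_i^2,&&\textstyle\sum(z_i-y_i)^2=3w_i^2&&(i\le4),\\&\textstyle\sum z_i^2\ge4w_i^2,&&\textstyle\sum(z_i-y_i)^2\le w_i^2&&(i>4).\end{aligned}$$

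The last estimate holds because, at any point of the square, at most one of the four functions is negative, and its value is at least $-1$. Thus $\sum\|z\|^2\ge4\sum\|z-y\|^2$. Lemma 1(b) gives $h(L)\ge4$, a contradiction.

*Step 3: the case $\nu=5$.* Every vertex is positive at three of the five side coordinates. An additional coordinate would give some vertex a support of size four. Hence $N=5$ and $\dim L^\perp=2$. Let $b_i$ be the orthogonal projection of $e_i$ onto $L^\perp$.

Two sides contain at most four vertices. So any two indices $i,j$ belong to the support $\{i,j,k\}$ of an extreme ray. This ray gives a relation among $b_i,b_j,b_k$ with positive coefficients, and by extremality it is their only relation up to scaling. Consequently $b_i,b_j$ are independent, and $-b_k$ lies strictly between them.

Among the five lines spanned by the $b_i$, choose two with the least angle $\theta$; then $\theta\le\pi/5$. The corresponding vectors $b_i,b_j$ cannot have angle $\theta$, since a third line would lie between them. So their angle is $\pi-\theta$. The vector $y=e_i/\|b_i\|+e_j/\|b_j\|$ is free, and

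$$\|y\|^2\ge2,\qquad d(y,L)=2\sin(\theta/2)\le\pi/5.$$

Thus $h(L)\ge50/\pi^2>4$, again a contradiction. □

**Theorem 10.** *Let $D=E=I$. If $\rho_1<3/4$, then (13) holds for every $B$, and in particular*

$$1-\rho\ge\frac{1-\rho_2}{16}.$$

*There is a matrix $A$ with $\rho_1=3/4$ for which $B=B_\varepsilon$ gives $\rho_2\to5/6$ and $\rho\to1$.*

*Proof.* The first assertion follows from Lemma 9 and Theorem 8. For the second, take $\mathcal R(A^T)=K_2$. Its nonnegative cone is not simplicial, and $h_1=4$ by Lemma 3. Apply Theorem 6(b). □

Transposing (1) gives the corresponding results with the two sides exchanged.

## 5. Examples

We give three examples, all with $D=E=I$.

**Example 11** (failure at the threshold). Let

$$A=\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&0&1\end{pmatrix},\qquad B=B_\varepsilon,\quad0<\varepsilon\le1,$$

so that $\mathcal R(A^T)=K_2$ and $X$ is $4\times6$. Put $Y=(v_1,v_2,v_3,v_4,v_3,v_4)$. The columns of any $G\in\mathscr L_+$ below $Y$ are multiples of those of $Y$. The second relation in (7) forces the first column to vanish. The first relation then forces the next three to vanish, and the last two follow. So $Y$ is free. Since $\|Y\|^2=12$, estimate (12) gives

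$$\rho_1=\frac34,\qquad\rho_2\to\frac56,\qquad\rho\ge1-\frac{\varepsilon^2}{12}.$$

**Example 12** (the square in (13) is needed). Let $r\ge2$, $A=(I_r,\mathbf 1)$, and $\mathcal R(B)=K_r$. A vector $y\ge0$ is $L$-free exactly when $y_{r+1}=0$ or $y_1=\cdots=y_r=0$. Also

$$d(y,L)^2=\frac{(y_1+\cdots+y_r-y_{r+1})^2}{r+1}.$$

Hence $h_1=r+1$, while $h_2=2r$. Listing the odd-numbered columns first, put

$$Z=\begin{pmatrix}I_r-\mathbf 1\mathbf 1^T/r&\mathbf 1\mathbf 1^T-I_r\\0&(r-1)\mathbf 1^T\end{pmatrix}\in\mathscr L,\qquad Y=[Z]_+.$$

Let $G\in\mathscr L_+$ and $G\le Y$. The first $r$ columns of $G$ have last entry zero, so they vanish. Each row of the upper right block is then constant and contains a zero. Hence $G=0$, and $Y$ is free.

We have $\|Z\|^2=(r-1)(r^2+1)$ and $\|Z-Y\|^2=(r-1)/r$. Lemma 1(b) and Theorem 8 give

$$r(r^2+1)\le h\le h_1^2h_2=2r(r+1)^2.$$

Thus (13) is sharp along this sequence up to a factor $2+o(1)$.

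**Example 13** (exponential slowdown with entries $0,\pm1$). Let $A$ be as in Example 11. The construction uses the idea of forcing equal flows with two commodities (see [13]). Form a directed graph with vertices $o$ and $a_k,a_k',b_k,b_k'$ for $0\le k<r$, and write $a_r=o$. It has one arc $o\to a_0$ labelled $v_1$, and the following arcs for each $k$.

| Arcs | Label |
|---|---|
| $o\to b_k$, $\ a_k'\to a_{k+1}$, $\ b_k'\to a_{k+1}$ | $2^kv_1$ |
| $a_k'\to b_k$, $\ b_k'\to a_k$ | $2^kv_2$ |
| $a_k\to a_k'$, $\ b_k\to b_k'$ | $2^kv_3$ |
| $a_k\to a_k'$, $\ b_k\to b_k'$ (parallel copies) | $2^kv_4$ |

There are $n=9r+1$ arcs. Let the columns of $B$ be the signed fundamental cycles of a spanning tree, so that $\mathcal R(B)$ is the space of circulations.

An $\mathcal R(B)$-free vector $y$ has acyclic support. By a topological ordering, each arc $j$ of this support lies in a cut that the support crosses in only one direction. The signed cut vector $w$ is orthogonal to $\mathcal R(B)$, so $y_j\le\langle w,y\rangle\le\sqrt n\,d(y,\mathcal R(B))$. Hence $h_2\le n^2$.

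The labels are conserved at every vertex, so they are the columns of a matrix $Z\in\mathscr L$. Let $Y$ be $Z$ with the column of $o\to a_0$ replaced by zero. The columns of any $G\in\mathscr L_+$ below $Y$ are multiples of the labels. At each vertex other than $o$, conservation forces the total amounts of $v_1,\dots,v_4$ to be equal. These amounts vanish at $a_0$, and then successively at $a_0',b_0,b_0',a_1,\dots$. Thus $Y$ is free.

Since $\|Y\|^2\ge18\cdot4^{r-1}$ and $\|Z-Y\|^2=2$, we obtain

$$\rho_1=\frac34,\qquad\rho_2\le1-n^{-2},\qquad\rho\ge1-4^{-(n-1)/9}.$$

## 6. Conclusion

Fast convergence on the two one-sided problems does not imply fast convergence on (1). We have determined the pairs $(A,D)$ for which the right problem does control the rate, both for $E=I$ and, using $\bar h_2$, for arbitrary $E$. For $D=E=I$, these pairs satisfy the dimension-free bound (13), and $3/4$ is the exact threshold below which $\rho_1$ alone guarantees it. We have not determined whether the limiting value $5/6$ of the universal test family can be lowered.
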